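# Efficient faces and the complexity of bilevel programs with a prescribed linear vector optimization lower level

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming; Multiple objective programming; Penalty methods; Computational complexity

**Abstract**

We study optimistic bilevel programs with a prescribed, bounded, linear multi-objective lower level. The upper level minimizes an arbitrary convex piecewise linear function over an arbitrary polytope. If the lower level has $\nu$ maximal weakly efficient faces, then $\nu$ linear programs solve the problem. We prove that every scalar or nondegenerate lower level can be made to decide the satisfiability of any Boolean circuit with at most $\log_2\nu-1$ inputs. This leads to a dichotomy for classes of lower levels that are nondegenerate or have boundedly many objectives. Under a nonuniform exponential time hypothesis, such a class is solvable in polynomial time after preprocessing if and only if $\nu$ is polynomially bounded. For the size of linear programming reformulations, the dichotomy is unconditional. The corresponding time bounds for the penalized problems of Ankhili and Mansouri need neither restriction on the lower level. They involve the number of linear pieces of the penalty, which can be exponential when $\nu=1$.

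## 1. Introduction

In a bilevel program, a leader fixes a decision, a follower answers by solving an optimization problem that depends on it, and the leader's cost depends on both choices. A follower with several objectives answers with an efficient or weakly efficient point. This model goes back to Bonnel (2006) and Bonnel and Morgan (2006). The follower usually describes a given system, such as a network or a plant, so it is natural to ask which followers make the leader's problem tractable.

In mathematical terms, a *follower* consists of rational data $A,B,b$, a rational matrix $C$ with rows $C_1,\dots,C_r$, and a nonempty rational polytope $X^0\subset\mathbb R^n$. We allow $n=0$. For $x\in X^0$, let $\mathscr E(x)$ be the set of weakly efficient solutions of

$$MOP(x)\qquad \operatorname*{Min}_{y\in Y(x)}Cy,\qquad Y(x)=\{y\in\mathbb R^m: Ax+By=b,\ y\ge0\}.$$

Inequality constraints are included through slack variables. A *leader* consists of a nonempty rational polytope $X\subset X^0\times\mathbb R^{n'}$ and a maximum $F$ of finitely many rational affine functions. The bilevel problem is

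$$(P)\qquad \operatorname*{Min}\ \{F(x,\xi,y):(x,\xi)\in X,\ y\in\mathscr E(x)\}.$$

The variables $\xi$ do not enter the lower level, and their number is not restricted.

Ankhili and Mansouri (2009), following Bolintineanu and El Maghri (1997), studied this model for concave and for linear $F$. They used the concave function

$$h(x,y)=\max\{t: Cu+te\le Cy,\ u\in Y(x)\},\qquad e=(1,\dots,1)^{\mathrm T},$$

as an exact penalty, and replaced $(P)$ by

$$(P_\mu)\qquad \operatorname*{Min}\ \{F(x,\xi,y)+\mu h(x,y):(x,\xi)\in X,\ y\in Y(x)\}.$$

Further methods are due to Zheng and Wan (2011) and to Calvete and Galé (2011), who described the feasible set as a union of faces. We take $F$ convex because a concave $F$ makes the problem hard whatever the follower is.

Most complexity results concern $r=1$. The problem is NP-hard (Jeroslow, 1985; Hansen et al., 1992), even with one upper level variable (Sugishita and Carvalho, 2025). It is polynomial for a fixed number of follower variables (Liu and Spencer, 1995) or follower constraints (Basu et al., 2021; Ketkov and Prokopyev, 2025). Buchheim and Duer (2026) refined these cases into fixed-parameter algorithms and W[P]-hardness results. All these hardness proofs design a follower to suit the reduction. They leave open whether some other structure of a given follower permits an algorithm much faster than enumeration.

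In this work the follower is given, and the reduction may choose only the leader. Let $\nu$ be the number of maximal faces that make up the graph of $\mathscr E$, and let $\kappa$ be the number of linear pieces of $h$. We assume that the sets $Y(x)$ are nonempty and bounded, and prove the following.

1. Every follower that is scalar, or nondegenerate in the sense of $(H_2)$ below, can be made to decide satisfiability for circuits with up to $\log_2\nu-1$ inputs (Theorem 3.1). Nondegeneracy holds for generic $b$. It holds for all $B$ and $C$ when the leader fully controls the right-hand side.
2. Consider a class of followers that are all nondegenerate, or in which $r$ is bounded. It has linear programming reformulations of polynomial size exactly when $\nu$ is polynomially bounded. Under a nonuniform exponential time hypothesis, the same condition characterizes polynomial solvability after preprocessing of the follower (Theorem 4.1).
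3. Under the strong form of that hypothesis, the running time $\nu\cdot\mathrm{poly}$ cannot be lowered to $\nu^{1-\varepsilon}\cdot\mathrm{poly}$ on any class of scalar or nondegenerate followers with superpolynomial $\nu$. The same holds for $(P_\mu)$ on every class with superpolynomial $\kappa$, with $\kappa$ in place of $\nu$ (Theorem 4.2).

To our knowledge, no classification by the follower was known, even for $r=1$. It is in the spirit of the classification of constraint satisfaction problems by Grohe (2007).

In our lower bounds, $F$ is a maximum of $r$ affine functions, hence affine when $r=1$. Example 5.2 shows that affine functions do not suffice when $r=2$. We do not settle the dichotomy for $(P)$ on classes that both contain degenerate followers and have unbounded $r$.

Section 2 contains preliminaries and the upper bounds. Section 3 proves the main theorem, and Section 4 derives the classification. Section 5 discusses the all linear case and gives examples.

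## 2. Preliminaries and upper bounds

Set $Z=\{(x,y):x\in X^0,\ y\in Y(x)\}$ and $\operatorname{supp}y=\{i:y_i>0\}$. We write $1_S$ for the indicator vector of $S$ and $1_i$ for the $i$th unit vector. Let $s\ge2$ be the encoding length of the follower, and $|I|$ that of the whole instance.

**Definition 2.1.** A point $y\in Y(x)$ is *weakly efficient* if no $u\in Y(x)$ satisfies $Cu<Cy$ in every component. Let $\mathscr M$ be the family of inclusion-maximal sets among the supports of all $y\in\mathscr E(x)$, $x\in X^0$. Set

$$\nu=|\mathscr M|,\qquad Z_S=\{(x,y)\in Z:\operatorname{supp}y\subset S\}.$$

The first of the following assumptions is made throughout. The second is made only where stated.

$(H_1)$ For every $x\in X^0$, the set $Y(x)$ is nonempty and bounded.

$(H_2)$ If $S=\operatorname{supp}y$ for some $(x,y)\in Z$, then the same is true of every superset of $S$ in $\{1,\dots,m\}$.

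**Remark 2.1.** Assumption $(H_2)$ holds if the right-hand sides $b-Ax$ cover $B[0,1]^m$, since every set is then a support.

For fixed $A,B,X^0$, it can fail only when $b$ lies in a finite union of hyperplanes. Indeed, suppose that $b$ avoids every proper affine subspace of the form $A(\operatorname{aff}\Gamma)+\operatorname{span}\{B1_i:i\in S\}$, where $\Gamma$ is a face of $X^0$. Take $(x,y)\in Z$ with $\operatorname{supp}y=S$ and $x$ in the relative interior of $\Gamma$. The corresponding subspace contains $b$, so it is the whole space. A small increase of any $y_i$, $i\notin S$, can therefore be compensated by small changes of $x$ within $\Gamma$ and of the coordinates in $S$.

We call a rational object *short* if its encoding length is bounded by a fixed polynomial in the length of the data. Vertices, basic solutions and finite optimal values of short linear programs are short (Schrijver, 1986, Chapters 3 and 10). For any family of such numbers, however large, one can thus write down in polynomial time a bound on their absolute values and denominators, and a positive lower bound for the positive ones.

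By $(H_1)$, the system $Bu=0$, $u\ge0$ has only the zero solution. Hence

$$h(y)=\max\{t:Cu+te\le Cy,\ Bu=By,\ u\ge0\}\tag{2.1}$$

is finite and nonnegative for every $y\ge0$. It equals $h(x,y)$ on $Z$. Let $\kappa$ be the least number of affine functions whose minimum on $Z$ is $h$. Put

$$\mathscr R=\{C^{\mathrm T}\lambda+B^{\mathrm T}\gamma:\lambda\ge0,\ e^{\mathrm T}\lambda=1,\ \gamma\text{ free}\}\cap\mathbb R^m_+ .$$

A set $S$ is called *efficient* if some $\rho\in\mathscr R$ vanishes on $S$. Subsets of efficient sets are efficient. A *penalty* is a nonnegative function on $Z$ whose zero set is the graph of $\mathscr E$.

The first two assertions of the next lemma are essentially known (Ankhili and Mansouri, 2009; Calvete and Galé, 2011).

**Lemma 2.1.**

(i) *For $y\ge0$, we have $h(y)=\min_{\rho\in\mathscr R}\rho^{\mathrm T}y$. Thus $h(y)=0$ if and only if $\operatorname{supp}y$ is efficient. The function $h$ is a penalty.*

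(ii) *The graph of $\mathscr E$ is the union of the faces $Z_S$, $S\in\mathscr M$. If $\rho\in\mathscr R$ vanishes on $S\in\mathscr M$, then $Z_S=\{(x,y)\in Z:\rho^{\mathrm T}y=0\}$.*

(iii) *The least number of affine functions whose minimum is a penalty is $\nu$. In particular, $\nu\le\kappa$.*

**Proof.** (i) The formula is the dual of (2.1). For $(x,y)\in Z$, the inequality $h(y)>0$ means that some $u\in Y(x)$ has $Cu<Cy$.

(ii) The first claim follows from (i), and $\rho^{\mathrm T}y$ clearly vanishes on $Z_S$. Conversely, let $(x,y)\in Z$ satisfy $\rho^{\mathrm T}y=0$. Its midpoint with a point of support $S$ is weakly efficient and has support $S\cup\operatorname{supp}y$. By maximality, $\operatorname{supp}y\subset S$.

(iii) The function $\min_{S\in\mathscr M}\sum_{i\notin S}y_i$ is a penalty. Conversely, let a minimum of affine functions be a penalty, and choose a point of support $S$ for each $S\in\mathscr M$. One of the functions vanishes at each chosen point. None vanishes at two of them, since their midpoint would then be weakly efficient, contradicting maximality. □

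Let $\pi(x,y)=(x,Cy)$. The *level* of $S\in\mathscr M$ is $\dim\pi(Z_S)-\dim X^0$. We denote by $\nu_j$ the number of sets of level $j$.

**Lemma 2.2.** *The affine hulls of the sets $\pi(Z_S)$, $S\in\mathscr M$, are distinct. All levels belong to $\{0,\dots,r-1\}$.*

**Proof.** Let $\rho=C^{\mathrm T}\lambda+B^{\mathrm T}\gamma\in\mathscr R$ vanish on $S$. By Lemma 2.1, the face $Z_S$ is cut out of $Z$ by

$$\lambda^{\mathrm T}Cy+\gamma^{\mathrm T}(b-Ax)=0 .$$

This is an affine equation in $\pi(x,y)$. Therefore $Z_S=Z\cap\pi^{-1}(\operatorname{aff}\pi(Z_S))$, and the hulls are distinct. Since $\lambda\ne0$, the level is at most $r-1$.

Take $(x,y)\in Z$ with support $S$. Then $y$ minimizes $\lambda^{\mathrm T}Cu$ over $Y(x)$. The optimal value $\varphi$ of this linear program is continuous on $X^0$, and its solution set at $x'$ is

$$\{u\ge0:Bu=b-Ax',\ \lambda^{\mathrm T}Cu\le\varphi(x')\}.$$

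By the error bound of Hoffman (1952), the distance from $y$ to this set tends to zero as $x'\to x$ in $X^0$. For $x'$ close to $x$, there is thus a weakly efficient $y'$ whose support contains $S$, and hence equals $S$. So the projection of $Z_S$ on the $x$-space contains a neighbourhood of $x$ in $X^0$, and the level is nonnegative. □

An *algorithm with preprocessing* receives, along with the instance, a string that depends only on the follower. The length of the string counts in the running time, but the work needed to find it does not.

**Algorithm 2.1.**

*Initialization (once for the follower):* List $\mathscr M$.

*Iteration $(S)$, for each $S\in\mathscr M$:* Minimize $F$ subject to $(x,\xi)\in X$ and $(x,y)\in Z_S$.

*Output:* The best point found.

**Theorem 2.1.** *With preprocessing, $(P)$ is solvable in time $\nu|I|^{O(1)}$, and $(P_\mu)$ in time $\kappa|I|^{O(1)}$.*

**Proof.** Algorithm 2.1 is correct by Lemma 2.1, and each iteration is a linear program. Each of the $\kappa$ pieces of $h$ agrees on $Z$ with $\rho^{\mathrm T}y$ for a short $\rho\in\mathscr R$, obtained from a basic solution of the dual of (2.1). To solve $(P_\mu)$, list these vectors and minimize $F+\mu\rho^{\mathrm T}y$ for each of them. □

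## 3. Labelling of the efficient faces

The leader can impose only convex conditions. We first find linear constraints that attach distinct labels to many efficient faces. We then find linear constraints that extract the binary digits of a label.

**Definition 3.1.** Let $\mathscr G$ be a family of faces of a polytope $W$. A *labelling* of $\mathscr G$ consists of a rational polytope $Q$ of points $(w,\zeta)$ with $w\in W$, and a rational affine map $\tau$ on $Q$. We require that, for each $G\in\mathscr G$, the map $\tau$ is constant on

$$Q_G=\{(w,\zeta)\in Q:w\in G\}.$$

The values of $\tau$ on the nonempty sets $Q_G$ are the *labels*.

Each $Q_G$ is a face of $Q$. Our first labelling uses the concavity of the penalty: a *lower* bound on $h$ is a convex constraint, and such bounds can certify that an efficient set is maximal.

**Lemma 3.1.** *Under $(H_2)$, a labelling of $\{Z_S:S\in\mathscr M\}$ with $\nu$ labels can be constructed in polynomial time.*

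**Proof.** For a number $\delta>0$ to be chosen, impose

$$(x,y)\in Z,\quad z\in[0,1]^m,\quad \delta z\le y,\quad h(z+1_i)\ge\delta(1-z_i)\quad(i=1,\dots,m).\tag{3.1}$$

By (2.1), the last conditions are expressed by the linear constraints

$$u^i\ge0,\qquad Bu^i=B(z+1_i),\qquad Cu^i+\delta(1-z_i)e\le C(z+1_i).$$

This defines a polytope $Q$. Put $\tau=z$.

Let $S\in\mathscr M$, and suppose that (3.1) holds with $(x,y)\in Z_S$. Then $\operatorname{supp}z\subset S$. For $i\in S$, the vector $z+1_i$ is also supported in $S$. So $h(z+1_i)=0$, which forces $z_i=1$. Hence $z=1_S$.

It remains to see that each value $1_S$ occurs. The face $Z_S$ contains a short point of support $S$, namely an average of at most $m$ of its vertices. If $i\notin S$, then $S\cup\{i\}$ is a support by $(H_2)$, and it is not efficient because $S$ is maximal. Thus $h(1_S+1_i)$ is a short positive number. One sufficiently small short $\delta$ therefore makes (3.1) hold at these points for all $S\in\mathscr M$. □

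The second labelling needs no nondegeneracy, but it treats one dimension at a time.

**Lemma 3.2.** *Let $W$ be a rational polytope, $\pi$ a rational linear map into $\mathbb R^N$, and $0\le D\le N$. One can construct in polynomial time a polytope $Q$ and a linear map $\tau$ with the following properties for all nonempty faces $G$ of $W$.*

(i) *If $\dim\pi(G)<D$, then $Q_G=\emptyset$.*

(ii) *If $\dim\pi(G)=D$, then $\tau$ has a constant value $p_G$ on $Q_G$. Moreover, $Q_G$ contains a point whose $w$-part is short and relatively interior to $G$.*

(iii) *For faces as in (ii), distinct affine hulls of $\pi(G)$ give distinct values $p_G$.*

**Proof.** We use the matrix $(T^{ij})$, as in Gabizon and Raz (2008). Let $U$ be a short integer matrix with rows indexed by $0,\dots,N$ and with $k\le D$ independent columns. Let $R=(T^{ij})$, where $1\le i\le k$ and $0\le j\le N$. By the Cauchy–Binet formula,

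$$\det(RU)=\sum_{J=\{j_1<\dots<j_k\}}\det R_J\,\det U_J .$$

By the rearrangement inequality, $\det R_J$ is a polynomial in $T$ of degree exactly $\sum_i ij_i$. Among the sets $J$ with $\det U_J\neq0$, the one chosen greedily from the last row upwards dominates all the others componentwise. Its leading term cannot cancel. So $\det(RU)$ is a nonzero integer polynomial with short coefficients.

Fix a short integer $T$ larger than the absolute values of the roots of all these polynomials, and set

$$\Lambda=\Big\{p\in\mathbb R^N:\ 1+\sum_{j=1}^N T^{ij}p_j=0,\ \ i=1,\dots,D\Big\}.$$

Let $L\subset\mathbb R^N$ be a short affine subspace. If $\dim L<D$, take for $U$ a basis of the span of $\{1\}\times L$. This shows that $L\cap\Lambda=\emptyset$. If $\dim L=D$, take a basis of $\{0\}\times(L-L)$. This shows that $L\cap\Lambda$ is a single point. We apply these facts to the subspaces $\operatorname{aff}\pi(G)$ and their pairwise intersections, all of which are short.

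For a number $M>0$ to be chosen, define $Q$ and $\tau$ by

$$w',w''\in W,\qquad w=\tfrac12(w'+w''),\qquad \tau=\pi(w)+M\pi(w'-w''),\qquad\tau\in\Lambda .$$

If $w$ lies in a face $G$, so do $w'$ and $w''$. Hence $\tau\in\operatorname{aff}\pi(G)\cap\Lambda$. This proves (i) and the constancy in (ii), with $p_G$ the unique point of this intersection. It also proves (iii), because two distinct affine subspaces of dimension $D$ meet in dimension less than $D$.

Finally, let $\dim\pi(G)=D$. Choose affinely independent vertices $v_0,\dots,v_k$ spanning $\operatorname{aff}G$, and let $w$ be their barycentre. Since $p_G$ is short, we can write $p_G-\pi(w)=\sum_i\alpha_i\pi(v_i)$ with short coefficients satisfying $\sum_i\alpha_i=0$. If $M\ge(k+1)\max_i|\alpha_i|$, the two points

$$w',w''=w\pm\frac1{2M}\sum_i\alpha_iv_i$$

belong to $G$ and give $\tau=p_G$. One short $M$ works for all $G$. □

We now extract digits. The constraints below are linearized products, as in Sherali and Adams (1990). They become exact because the label is constant on a face.

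**Lemma 3.3.** *Given a labelling $(Q,\tau)$ of $\mathscr G$ with $Q\ne\emptyset$, one can construct in polynomial time a polytope $\widehat Q$ of points $(q,z,\zeta')$, $q\in Q$, with the following property. If $q\in Q_G$ for some $G\in\mathscr G$, then $q$ extends to a point of $\widehat Q$, and all its extensions have the same $0$–$1$ vector $z$. This vector, called the code, depends only on the label $\tau(q)$, and distinct labels have distinct codes.*

**Proof.** Treating each coordinate separately and rescaling, we may suppose that $\tau(q)=a^{\mathrm T}q+a_0$ is a scalar in $[0,1)$. Write $Q=\{q:Hq\le f\}$.

Labels are values of $\tau$ at vertices, so their denominators are at most a short integer $\Delta$. Choose $k$ with $2^k>\Delta^2$. Then the first $k$ binary digits distinguish the labels. Put $\eta=2^{-k}/\Delta$.

For $j=1,\dots,k$, introduce variables $z_j\in[0,1]$, $q^j$ and $z_{ij}$ $(i<j)$, subject to

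$$Hq^j\le z_jf,\qquad H(q-q^j)\le(1-z_j)f,\tag{3.2}$$

$$0\le z_{ij}\le z_j,\qquad 0\le z_i-z_{ij}\le1-z_j,\tag{3.3}$$

$$d_j'\ge0,\qquad d_j-d_j'\le-\eta(1-z_j),\tag{3.4}$$

where

$$d_j=\tau(q)-\sum_{i<j}2^{-i}z_i-2^{-j},\qquad d_j'=a^{\mathrm T}q^j+a_0z_j-\sum_{i<j}2^{-i}z_{ij}-2^{-j}z_j .$$

These constraints are linear and define a bounded set.

Let $q\in Q_G$, and suppose inductively that $z_1,\dots,z_{j-1}$ are the first binary digits of $\tau(q)$. Then (3.3) gives $z_{ij}=z_iz_j$.

If $0<z_j<1$, then (3.2) expresses $q$ as a proper convex combination of the points $q^j/z_j$ and $(q-q^j)/(1-z_j)$ of $Q$. Both lie in the face $Q_G$, so $\tau(q^j/z_j)=\tau(q)$. If $z_j\in\{0,1\}$, the boundedness of $Q$ gives $q^j=z_jq$. In every case $d_j'=z_jd_j$, and (3.4) becomes

$$z_jd_j\ge0,\qquad(1-z_j)(d_j+\eta)\le0 .$$

If $d_j\ge0$, the only solution is $z_j=1$. If $d_j<0$, then $d_j\le-\eta$, because its denominator is at most $2^k\Delta$. The only solution is then $z_j=0$.

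Thus $z_j$ is the $j$th digit. With this value, $q^j=z_jq$ and $z_{ij}=z_iz_j$ satisfy (3.2)–(3.4). □

We can now prove the main result. A leader is called *simple* if $F$ is a maximum of $r$ affine functions.

**Theorem 3.1.** *Let a follower satisfy $(H_1)$, and let $\ell\ge1$. Consider one of the following cases.*

(1) *The problem is $(P)$, either $(H_2)$ holds or $r=1$, and $2^{\ell+1}\le\nu$. Put $K=s$.*

(2) *The problem is $(P)$, and $2^{\ell+1}\le\nu_j$ for a given level $j$. Put $K=s+\sum_{i>j}\nu_i$.*

(3) *The problem is $(P_\mu)$ for a given rational $\mu>0$, and $2^{\ell+1}\le\kappa$. Let $K$ be $s$ plus the encoding length of $\mu$.*

*Then there is a string of length $K^{O(1)}$ with the following property. From this string and any Boolean circuit $\Psi$ with $\ell$ inputs, one computes in polynomial time a simple leader for which the optimal value is $0$ if $\Psi$ is satisfiable, and positive otherwise.*

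*In cases (1) and (3), a randomized polynomial algorithm finds such a string with probability at least $1/2$.*

**Proof.** *Step 1: a labelling with at least $2^{\ell+1}$ labels.*

In case (1) under $(H_2)$, use Lemma 3.1.

In case (2), apply Lemma 3.2 with $W=Z$, $\pi(x,y)=(x,Cy)$ and $D=\dim X^0+j$. For each $S'\in\mathscr M$ of level greater than $j$, add the constraint

$$\sum_{i\notin S'}y_i\ge\delta .$$

These constraints remove all points over faces of higher level. There are no points over faces of lower level. If $S$ has level $j$, the short point in Lemma 3.2(ii) has support $S$, and $S\not\subset S'$. This point therefore survives for a small short $\delta$. By Lemma 2.2, we obtain a labelling of $\{Z_S:S\in\mathscr M\}$ of size $K^{O(1)}$ with $\nu_j$ labels.

If $r=1$, the only level is $0$. No constraint has to be added, and the construction takes polynomial time. This completes case (1).

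In case (3), take

$$W=\{(x,y,u,t):(x,y)\in Z,\ u\in Y(x),\ Cu+te\le Cy,\ t\ge0\}$$

and $\pi(x,y,u,t)=(x,y,t)$. For each of the $\kappa$ pieces $\rho^{\mathrm T}y$ of $h$, we have $t\le h(y)\le\rho^{\mathrm T}y$ on $W$. So the equation $t=\rho^{\mathrm T}y$ defines a face $W_\rho$. The union of these faces is the subset of $W$ where $t=h(y)$.

The set $\pi(W_\rho)$ is the graph of the piece over the region where it equals $h$. These graphs have dimension $\dim Z$ and distinct affine hulls. Lemma 3.2 with $D=\dim Z$ gives, in polynomial time, a labelling of the faces $W_\rho$ with $\kappa$ labels.

*Step 2: hashing.*

Apply Lemma 3.3, and let $V\subset\{0,1\}^N$ be the set of codes. Then $|V|\ge2^{\ell+1}$. As in Valiant and Vazirani (1986), take a uniformly random affine map $\theta:\mathbb F_2^N\to\mathbb F_2^\ell$. Its values at distinct points are uniform and pairwise independent.

For a given $v\in\mathbb F_2^\ell$, the number of preimages of $v$ in $V$ has mean at least $2$ and variance at most its mean. By Chebyshev's inequality, $v\notin\theta(V)$ with probability at most $1/2$. For $\ell+1$ independent maps, a union bound shows that

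$$\theta_0(V)\cup\dots\cup\theta_\ell(V)=\{0,1\}^\ell\tag{3.5}$$

holds with probability at least $1/2$. The string consists of the follower, the polytope $\widehat Q$, maps satisfying (3.5), and $\mu$ in case (3).

*Step 3: the leader.*

Given $\Psi$, build a circuit with AND and NOT gates for

$$\Phi(z)=\Psi(\theta_0z)\vee\dots\vee\Psi(\theta_\ell z).$$

By (3.5), $\Phi$ accepts some code if and only if $\Psi$ is satisfiable.

Add to $\widehat Q$ a variable $g\in[0,1]$ for each gate. For a NOT gate with input $g'$, impose $g=1-g'$. For an AND gate with inputs $g',g''$, impose $g\le g'$, $g\le g''$ and $g\ge g'+g''-1$. When $z$ is binary, these constraints force the correct value at every gate. Let $g_{\rm out}$ be the output variable.

In the resulting polytope, rename $y$ as $y'$, and collect all variables other than $x$ into $\xi$. This is the polytope $X$. On it, $y'\in Y(x)$.

In cases (1) and (2), set

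$$F=\max_{1\le i\le r}C_i(y'-y)+1-g_{\rm out}.\tag{3.6}$$

For $y\in\mathscr E(x)$, the maximum is nonnegative, so $F\ge0$. If $F=0$, then $g_{\rm out}=1$ and $Cy'\le Cy$. The latter implies that $y'$ is weakly efficient. So $(x,y')$ lies in some $Z_S$, $S\in\mathscr M$, and $z$ is a code accepted by $\Phi$. Conversely, an accepted code gives a point of $X$ with $y'\in\mathscr E(x)$ and $g_{\rm out}=1$. Taking $y=y'$ gives $F=0$.

In case (3), set

$$F=\mu\Big(\max_{1\le i\le r}C_i(y'-y)-t\Big)+1-g_{\rm out}.$$

For $y,y'\in Y(x)$, formula (2.1) gives $h(y')\le h(y)+\max_iC_i(y'-y)$. Therefore

$$F+\mu h(y)\ \ge\ \mu\big(h(y')-t\big)+1-g_{\rm out}\ \ge\ 0,$$

and the first inequality is an equality when $y=y'$. The value $0$ is thus attained exactly when some point of $X$ has $t=h(y')$ and $g_{\rm out}=1$. This again means that $\Phi$ accepts a code.

In all cases the feasible set is compact and the objective is continuous. So the optimal value is positive when no code is accepted. □

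## 4. Complexity of the problems $(P)$ and $(P_\mu)$

Let $\mathrm{Sat}(\alpha)$ be the following statement: for infinitely many $\ell$, one algorithm, given an advice string depending only on $\ell$, decides the satisfiability of all circuits $\Psi$ with $\ell$ inputs in time $2^{\alpha\ell}|\Psi|^{O(1)}$. The length of the advice counts in the running time. We consider two hypotheses.

$(E_1)$ $\mathrm{Sat}(\alpha)$ is false for some $\alpha>0$.

$(E_2)$ $\mathrm{Sat}(\alpha)$ is false for every $\alpha<1$.

These are the nonuniform, almost-everywhere versions, for circuits, of the exponential time hypothesis and its strong form (Impagliazzo and Paturi, 2001). Advice is needed because we allow preprocessing. The words "infinitely many" are needed because a class may contain followers of only a sparse set of sizes.

Let $\mathscr A$ be the solution set of $(P)$. For a polytope $\Pi$, let $\operatorname{xc}(\Pi)$ be the least number of inequalities describing a polyhedron that projects affinely onto $\Pi$. Thus $\operatorname{xc}(\operatorname{conv}\mathscr A)$ is the size of a smallest linear program whose optimal set projects onto $\operatorname{conv}\mathscr A$. This is what we mean by a linear programming reformulation. We use two known facts.

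* For polytopes $\Pi_i$, one has $\operatorname{xc}(\operatorname{conv}\bigcup_i\Pi_i)\le\sum_i(\operatorname{xc}(\Pi_i)+1)$ (Balas, 1998).
* The polytope $\mathrm{COR}_\ell=\operatorname{conv}\{vv^{\mathrm T}:v\in\{0,1\}^\ell\}$ satisfies $\operatorname{xc}(\mathrm{COR}_\ell)\ge1.5^\ell$ (Kaibel and Weltge, 2015).

**Theorem 4.1.** *Let $\mathscr C$ be a class of followers satisfying $(H_1)$. Suppose that all of them satisfy $(H_2)$, or that $r$ is bounded on $\mathscr C$. Then the following are equivalent.*

(a) *$\nu\le s^{O(1)}$ on $\mathscr C$.*

(b) *Every follower in $\mathscr C$ has a penalty that is a minimum of $s^{O(1)}$ affine functions.*

(c) *$\operatorname{xc}(\operatorname{conv}\mathscr A)\le|I|^{O(1)}$ for all followers in $\mathscr C$ and all leaders.*

*They imply the next assertion, and under $(E_1)$ they are equivalent to it.*

(d) *Problem $(P)$ is solvable on $\mathscr C$ in polynomial time with preprocessing.*

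*The theorem remains true if only simple leaders are allowed.*

**Proof.** Lemma 2.1(iii) gives (a)$\Leftrightarrow$(b), and Theorem 2.1 gives (a)$\Rightarrow$(d). The set $\mathscr A$ is a union of at most $\nu$ polytopes, each described by $O(|I|)$ inequalities. So Balas's bound gives (a)$\Rightarrow$(c).

Suppose that (a) fails. Under $(H_2)$, put $\nu'=\nu$. If instead $r$ is bounded, let $j$ be the largest level for which $\nu_j$ is not polynomially bounded on $\mathscr C$, and put $\nu'=\nu_j$. Such a level exists by Lemma 2.2. In both situations, Theorem 3.1 applies with $K\le s^{O(1)}$.

Choose a sequence of followers along which $\log\nu'/\log s\to\infty$, and set $\ell=\lfloor\log_2\nu'\rfloor-1$. Along this sequence,

$$\ell\to\infty,\qquad K=2^{o(\ell)}.\tag{4.1}$$

Assume (d). Take as advice the string of Theorem 3.1 and the preprocessing string of the follower. Then satisfiability with $\ell$ inputs is decided in time $2^{o(\ell)}|\Psi|^{O(1)}$. This contradicts $(E_1)$.

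To refute (c), repeat Step 3 of the proof of Theorem 3.1 with a different circuit. Its output is constantly $1$, and it has gates computing all entries of the matrices $(\theta_iz)(\theta_iz)^{\mathrm T}$, $i=0,\dots,\ell$. The leader is simple, and $|I|=2^{o(\ell)}$ by (4.1).

The optimal value is $0$, and the vectors $z$ occurring in $\mathscr A$ are exactly the codes. Hence $\operatorname{conv}\mathscr A$ projects onto each polytope $\operatorname{conv}\{vv^{\mathrm T}:v\in\theta_i(V)\}$. By (3.5), the convex hull of the union of these polytopes is $\mathrm{COR}_\ell$. Consequently,

$$1.5^\ell\le(\ell+1)\big(\operatorname{xc}(\operatorname{conv}\mathscr A)+1\big),$$

and (c) fails. □

The next theorem shows that, under $(E_2)$, the exponents in Theorem 2.1 are optimal on each class it covers.

**Theorem 4.2.** *Let $\mathscr C$ be a class of followers satisfying $(H_1)$, and let $\alpha\ge0$. Suppose that one of the following holds.*

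(1) *Each follower in $\mathscr C$ satisfies $(H_2)$ or has $r=1$, the number $\nu$ is not polynomially bounded on $\mathscr C$, and $(P)$ is solvable on $\mathscr C$ for simple leaders, with preprocessing, in time $\nu^\alpha|I|^{O(1)}$.*

(2) *The number $\kappa$ is not polynomially bounded on $\mathscr C$, and for some fixed rational $\mu>0$, problem $(P_\mu)$ is solvable on $\mathscr C$ for simple leaders, with preprocessing, in time $\kappa^\alpha|I|^{O(1)}$.*

*Then $\mathrm{Sat}(\alpha')$ holds for all $\alpha'>\alpha$. In particular, $(E_2)$ implies $\alpha\ge1$. Under $(E_1)$, problem $(P_\mu)$ is solvable on $\mathscr C$ in polynomial time with preprocessing if and only if $\kappa$ is polynomially bounded.*

**Proof.** In case (1), choose followers with $\log\nu/\log s\to\infty$, and put $\ell=\lfloor\log_2\nu\rfloor-1$. Then (4.1) holds and $\nu<2^{\ell+2}$. Theorem 3.1(1), followed by the assumed algorithm, decides satisfiability with advice in time $2^{(\alpha+o(1))\ell}|\Psi|^{O(1)}$.

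Case (2) follows in the same way from Theorem 3.1(3). The last assertion combines the case $\alpha=0$ with Theorem 2.1. □

## 5. All linear case and examples

For $r=1$, the function (3.6) is affine. Theorems 3.1, 4.1 and 4.2 thus apply to ordinary linear bilevel programs without coupling constraints, with no nondegeneracy assumption. In this case (3.6) is also constant in $y$ on $\mathscr E(x)$, so the time lower bounds hold for the pessimistic problem too.

For $r\ge2$, one more upper level variable turns (3.6) into a linear objective with $r$ coupling constraints. Algorithm 2.1 accepts any linear coupling constraints. The time bounds therefore also hold for the all linear model with coupling constraints.

**Example 5.1 (transportation).** Let $r=1$. The follower chooses a $k\times k$ matrix $y\ge0$ of least cost with the same row and column sums as $x\in[0,1]^{k\times k}$.

Every set is a support, so $\mathscr M$ consists of the maximal zero sets of points of $\mathscr R$. These correspond to the vertices of the dual transportation polyhedron. If this polyhedron is nondegenerate, as it is for generic costs, it has exactly $\binom{2k-2}{k-1}$ vertices (Balinski and Russakoff, 1984).

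Fix any sequence of such cost matrices with encoding length polynomial in $k$. Under $(E_2)$, Theorem 4.2 excludes time $4^{(1-\varepsilon)k}|I|^{O(1)}$, even for an algorithm designed for that sequence. No further structure in the costs can lower the base $4$.

**Example 5.2 (affine leaders do not suffice for two objectives).** Let $n=0$, and consider the Klee–Minty cube

$$v_{j-1}/3\le v_j\le1-v_{j-1}/3\quad(j=1,\dots,k),\qquad v_0=0 .$$

Its large planar shadow was studied by Gärtner et al. (2013). We take its $2k$ slacks as the variables $y$. The active constraints are always linearly independent, so $(H_2)$ holds.

Define linear functions by $q_0=0$ and $q_j=v_j-v_{j-1}/3+q_{j-1}/9$. At a vertex, the product of the two $j$th slacks is zero, and induction gives $q_j=v_j^2$. Put $a=v_k$ and $q=q_k$. The $2^k$ vertices have distinct values $a\in[0,1]$.

Give the follower the objectives $(q,\ q-2a)$. With weights $(1-\lambda,\lambda)$, a vertex costs $(a-\lambda)^2-\lambda^2$. So the weakly efficient set is the path of edges through all vertices in increasing order of $a$, and $\nu=2^k-1$.

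By Theorem 3.1(1), problem $(P)$ is NP-hard under randomized reductions when $F$ is a maximum of two affine functions. When $F$ is affine, its optimal value is given by a single linear program, because every vertex is weakly efficient.

**Example 5.3 (the penalized problem can be much harder).** Add a variable $\omega\in[0,1]$ to the same cube, and use the three objectives

$$(a+2\omega,\quad q+\omega,\quad -a-q+3\omega).$$

Their sum is $6\omega$, and lowering $\omega$ improves all three. The weakly efficient set is therefore the face $\omega=0$, and $\nu=1$.

Let $a'<a''$ be consecutive vertex values, and put $\sigma=a'+a''>0$. The function $q-\sigma a+a'a''$ is nonnegative on the cube and vanishes on the corresponding edge. The weights $(0,1+\sigma,\sigma)/(1+2\sigma)$ give

$$h\le h_\sigma:=\frac{q-\sigma a+a'a''+(1+4\sigma)\omega}{1+2\sigma}.$$

Take the midpoint of the edge and a small $\omega>0$. Compare it with the point of the edge that has $\omega=0$ and whose value of $a$ is smaller by $2\omega/(1+2\sigma)$. The second and third objectives both improve by $h_\sigma<2\omega$, and the first improves by more than $2\omega$.

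For all nearby points, we can still choose a comparison point on the edge that equalizes the last two improvements. Their common value is their weighted mean $h_\sigma$, and the first improvement remains larger. So $h=h_\sigma$ on a nonempty relatively open subset of $Z$. The coefficients of $\omega$ in the functions $h_\sigma$ are distinct, and hence $\kappa\ge2^k-1$.

For this follower, $(P)$ is one linear program for every leader. Yet Theorem 3.1(3) shows that, for each fixed rational $\mu>0$, problem $(P_\mu)$ is NP-hard under randomized reductions for simple leaders. A method that raises $\mu$ step by step can therefore meet subproblems much harder than the problem it is meant to solve.
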